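# Size-constrained graph partitioning polytope: Separating the general clique inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The upper general clique inequalities extend Edmonds' blossom inequalities from matchings to partitions whose clusters have between $F_L$ and $F_U$ nodes. We show that they can be separated, together with the flower inequalities, in randomized time $2^{O(F_U\log F_U)}$ times a polynomial of fixed degree, at every nonnegative point satisfying the degree constraints. For the $k$-way equi-partition polytope the flower inequalities are not needed. The problem is NP-complete when the cluster size is part of the input, and the Exponential Time Hypothesis excludes a factor $2^{o(F_U)}$. Separating the lower general clique inequalities is NP-complete already for clusters of size three. The algorithm follows from a fixed-parameter extension of the Padberg–Rao theorem to cut requirements given by a symmetric, strictly subadditive function on a finite abelian group.

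Let $(V,E)$ be the complete graph on $n$ nodes. An *sc-partition* divides $V$ into clusters whose sizes lie between $F_L$ and $F_U$. We assume that one exists and that $F_U\ge2$. Its characteristic vector has $w_{uv}=1$ exactly when $u$ and $v$ share a cluster, and $\mathcal P^{lu}$ is the convex hull of these vectors. When $F_L=F_U=F$ and $n=kF$, this is the $k$-way equi-partition polytope $\mathcal P^{k\text{-way}}(n,k)$. The *basic relaxation* consists of the bounds $0\le w\le1$, the triangle inequalities $w_{uv}+w_{vx}-w_{ux}\le1$, and the degree constraints $F_L-1\le w(\delta(u))\le F_U-1$.

Özsoy and Labbé [15] obtain exponentially many facets of $\mathcal P^{lu}$ from the upper general clique inequalities. For clusters of size two these are the blossom inequalities, which Padberg and Rao [16] separate in polynomial time. We ask how the cost of separation grows with the cluster size. We find that the cluster size need not appear in the exponent of $n$ at all.

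Section 1 derives this result from a theorem on cuts, which is proved in Sections 2–4. Section 5 gives the lower bounds. Throughout, "poly" denotes a polynomial in the input length whose degree is an absolute constant.

## 1 The upper general clique inequalities

Let $\phi_1\ge\phi_2\ge\cdots$ be the lexicographically largest sequence of cluster sizes of an sc-partition. Fill clusters of these sizes in order, and let $R(q)$ be the number of pairs among the first $q$ nodes that share a cluster. The upper general clique inequalities are
$$w(E(Q))\le R(|Q|)\qquad (Q\subseteq V).\tag{1.1}$$
Mitchell [12] proves their validity for $\mathcal P^{k\text{-way}}(n,k)$. Their validity for $\mathcal P^{lu}$, and conditions under which they define facets, are in [15, Section 9].

Put $f_F(q)=r(F-r)$, where $r=q\bmod F$. We use two related families:
$$2w(E(Q))\le (F_U-1)|Q|-f_{F_U}(|Q|),\tag{1.2}$$
$$2w(E(Q))+2w(\delta(Q))\ge (F_L-1)|Q|+f_{F_L}(|Q|).\tag{1.3}$$
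The second consists of the flower inequalities of Ji and Mitchell [8]. When $F_L=F_U$, inequalities (1.1) and (1.2) coincide.

Add a node $o$, and give the edges of $E$ capacities $w$. Give $uo$ capacity $F_U-1-w(\delta(u))$ in the case of (1.2), and $w(\delta(u))-F_L+1$ in the case of (1.3). If $d$ denotes the resulting cut function, both families take the form
$$d(Q)\ge f_F(|Q|),\tag{1.4}$$
with $F=F_U$ and $F=F_L$ respectively.

Separation is thus related to minimum cuts under a congruency constraint. Goemans and Ramakrishnan [4] minimize over all nonzero residues together, which is not enough because $f_F$ depends on the residue. Nägele, Sudakov and Zenklusen [13] handle a prescribed residue in time $n^{2F+O(1)}$ when $F$ is a prime power. Nägele and Zenklusen [14] give a randomized approximation scheme for every constant $F$. Proposition 2.1 shows that an exact algorithm for prescribed residues is unlikely to have a fixed polynomial degree. We use instead a special property of $f_F$.

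**Lemma 1.1.** *If $a,b\not\equiv0\pmod F$, then $f_F(a)+f_F(b)\ge(1+1/F)f_F(a+b)$.*

*Proof.* Take $1\le a,b<F$. Replacing them by $F-a$ and $F-b$ if necessary, assume $a+b\le F$. Then
$$f_F(a)+f_F(b)-f_F(a+b)=2ab\ge a+b\ge f_F(a+b)/F.\qquad\square$$

**Lemma 1.2.**

1. *Inequalities (1.2) and (1.3) are valid for $\mathcal P^{lu}$.*
2. *A point that violates (1.2) for $Q$ violates (1.1) for $Q$.*
3. *All inequalities (1.1) follow from (1.2), (1.3) and the single inequality $w(E)\le R(n)$.*

*Proof.* Consider a cluster of size $y$ with $x$ nodes in $Q$. For (1.2), it contributes $x(F_U-x)$ to $d(Q)$. For (1.3), it contributes $x(2y-F_L-x)\ge x|F_L-x|$. In both cases the contribution is at least $f_F(x)$. Since $f_F$ is subadditive, (1.4) follows. This proves the first statement. The second follows because some sc-partition attains $R(|Q|)$.

At most one $\phi_i$ lies strictly between $F_L$ and $F_U$, since otherwise moving one node would give a lexicographically larger sequence. Let $n_0$ be the sum of the terms preceding the final, possibly empty, string of terms equal to $F_L$. If $|Q|\le n_0$, then (1.1) is (1.2). If $|Q|>n_0$, the last $n-|Q|$ nodes lie in clusters of size $F_L$. Counting the pairs that meet these nodes shows that $R(n)-R(|Q|)$ is half the right-hand side of (1.3) for $V-Q$. Subtracting half of that inequality from $w(E)\le R(n)$ gives (1.1). □

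**Theorem 1.1.** *Let $w\ge0$ be rational and satisfy the degree constraints. There is a randomized algorithm, running in time $2^{O(F_U\log F_U)}\,\mathrm{poly}$, with the following property. If $w$ violates an upper general clique inequality or a flower inequality, the algorithm returns a violated inequality of one of these two kinds with probability at least $1/2$. It never returns an inequality that $w$ satisfies.*

*Proof.* Check $w(E)\le R(n)$. Then apply Theorem 2.1 below to the instances of (1.4) with $F\ge2$; the case $F=1$ is vacuous. Use the group $\mathbb Z_F$, label each node of $V$ by $1$, and label $o$ by $-n$. By Lemma 1.1 we may take $\alpha=F$. Complement the returned set if it contains $o$. Lemma 1.2 completes the proof. □

We single out two consequences. The second uses repetition and the equivalence of separation and optimization [6].

**Corollary 1.1.** *For $\mathcal P^{k\text{-way}}(n,k)$ with cluster size $F$, the upper general clique inequalities alone can be separated over the basic relaxation in randomized time $2^{O(F\log F)}\,\mathrm{poly}$.*

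**Corollary 1.2.** *One can optimize over the basic relaxation strengthened by all upper general clique and flower inequalities in randomized time $2^{O(F_U\log F_U)}\,\mathrm{poly}$. This is polynomial when $F_U=O(\log n/\log\log n)$.*

## 2 Strictly subadditive cut inequalities

In Sections 2–4, $G=(V,E)$ is an arbitrary graph on $n$ nodes with rational capacities $c\ge0$. We write $d(Q)=c(\delta(Q))$, and $c(A,B)$ for the capacity between disjoint sets $A$ and $B$.

Let $\Gamma$ be a finite abelian group, given by its table. Let $\gamma:V\to\Gamma$ satisfy $\gamma(V)=0$, where $\gamma(Q)=\sum_{v\in Q}\gamma(v)$. Let $f:\Gamma\to\mathbb Q_{\ge0}$ satisfy $f(0)=0$ and $f(-a)=f(a)$. A set $Q$ is *violated* if $d(Q)<f(\gamma(Q))$.

**Theorem 2.1.** *Let $\alpha\ge2$ be an integer such that*
$$f(a)+f(b)\ge(1+1/\alpha)f(a+b)\qquad\text{for all }a,b\ne0.\tag{2.1}$$
*If a violated set exists, one can be found with probability at least $1/2$ in time $(\alpha|\Gamma|)^{O(\alpha)}\,\mathrm{poly}$.*

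For $\Gamma=\mathbb Z_2$ this is the odd cut problem of [16]. Ordinary subadditivity does not suffice.

**Proposition 2.1.** *If $f$ is only assumed subadditive, deciding whether a violated set exists is W[1]-hard with parameter $|\Gamma|$.*

*Proof.* We reduce from finding a $j$-clique in a graph on $\nu\ge j\ge2$ nodes. Put $D=\nu^2$. Give each edge capacity $1$, and join each node $u$ to a new node $o$ with capacity $D-\deg u$. Use $\Gamma=\mathbb Z_{2j}$, with label $1$ on the old nodes and $-\nu$ on $o$. Let
$$f(r)=\lambda\min(r,2j-r),\qquad \lambda=D-j+1+1/j.$$
A set $Q$ of $q$ old nodes spanning $e$ edges has $d(Q)=Dq-2e\ge q(D-q+1)$. This is at least $\lambda q$ for $q<j$, and at least $(j+1)(D-\nu+1)\ge jD\ge\lambda j$ for $q>j$. For $q=j$, the set is violated exactly when $2e\ge j(j-1)$. □

We now prepare the proof of Theorem 2.1. For a set $C\subseteq V$ of *terminals*, put
$$\kappa(Y)=\min\{d(Q):Q\cap C=Y\}\qquad(Y\subseteq C),$$
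and let $\hat Y$ denote any minimizer. The function $\kappa$ is nonnegative, symmetric and submodular. Call $X\subseteq C$ *cohesive* if
$$\kappa(A)+\kappa(B)\ge\kappa(X)+1$$
for every partition of $X$ into two nonempty sets $A,B$. We will arrange that
$$c\le\alpha^2,\qquad \kappa(Y)\ge1\quad\text{for }\emptyset\ne Y\subsetneq C.\tag{2.2}$$

Applying (2.1) with $a+b$ a maximizer of $f$ shows that $f(a)\ge(\max f)/\alpha$ for every $a\ne0$. Truncate all capacities at $\max f$, which does not change the violated sets. Compute a Gomory–Hu tree, and stop if one of its fundamental cuts is violated.

Otherwise, suppose that violated sets exist. Let $Q$ be one with $d(Q)$ minimum, and put $r=\gamma(Q)$. Scale $c$ and $f$ so that $f(r)=\alpha$. Then $1\le f(a)\le\alpha^2$ for $a\ne0$.

**Lemma 2.1.** *After deleting the tree edges of weight less than $1$, some component $C$ of the tree satisfies (2.2) and has the following properties.*

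1. *$\gamma(C)=0$, and $\gamma(\hat Y)=\gamma(Y)$ for every $Y\subseteq C$.*
2. *The set $X=Q\cap C$ has $\gamma(X)=r$ and $\kappa(X)=d(Q)<\alpha$.*
3. *Both $X$ and $C-X$ are cohesive.*

*Proof.* The label of any set is a signed sum of the labels of the fundamental shores of the tree edges leaving it. As in [16], a set with nonzero label therefore separates the ends of a tree edge whose shore has nonzero label. That shore is not violated, so

$$d(Q')\ge1\quad\text{whenever }\gamma(Q')\ne0.\tag{2.3}$$

Next, if $Q_1,Q_2$ have nonzero labels with sum $\pm r$, then
$$d(Q_1)+d(Q_2)\ge d(Q)+1.\tag{2.4}$$
If one of them is violated, this follows from the choice of $Q$ and (2.3). Otherwise the left-hand side is at least $\alpha+1$ by (2.1).

Let $Z$ be a shore of a deleted edge. By (2.3), $\gamma(Z)=0$. Suppose that $Q\cap Z$ and $Q-Z$ both have nonzero labels. Then (2.4) gives $c(Q\cap Z,Q-Z)\ge1/2$. The same holds with $V-Q$ in place of $Q$, so $d(Z)\ge1$, a contradiction. Hence exactly one of the two labels is nonzero. Direct the deleted edge towards that side.

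Let $C$ be a component with no outgoing edge. Then $V-C$ is partitioned into shores $Z_i$ with
$$d(Z_i)<1,\qquad \gamma(Z_i)=\gamma(Q\cap Z_i)=0.$$
Thus $\gamma(C)=0$ and $\gamma(X)=r$. Any cut splitting $C$ separates the ends of a tree edge of weight at least $1$, which gives (2.2).

For $Y\subseteq C$, submodularity and the minimality of $\hat Y$ give
$$d(\hat Y\cap Z_i)\le d(\hat Y)+d(Z_i)-d(\hat Y\cup Z_i)\le d(Z_i)<1.$$
By (2.3), $\gamma(\hat Y\cap Z_i)=0$, proving the first property. In particular $\hat X$ is violated, so $\kappa(X)=d(Q)$.

Finally, partition $X$ into nonempty sets $A,B$. If both labels are nonzero, apply (2.4) to $\hat A,\hat B$. If, say, $\gamma(B)=0$, then $\gamma(\hat A)=r$. The choice of $Q$ gives $\kappa(A)\ge d(Q)$, and (2.2) gives $\kappa(B)\ge1$. The argument for $C-X$ is symmetric. □

The cut just found may contain arbitrarily many edges of tiny capacity. The next theorem, proved in Section 4, turns it into a small cut of an unweighted graph. A *bond* is a cut whose two sides are connected.

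**Theorem 2.2.** *Assume (2.2), and let $s,t\in C$. In time polynomial in the input length and $\alpha$, one can sample a connected graph $H$ on $C$ with the following property. Suppose that $s\in X\subseteq C-t$, that $\kappa(X)\le\alpha$, and that $X$ and $C-X$ are cohesive. Then, with probability $(\alpha\log n)^{-O(\alpha)}$, $\delta_H(X)$ is a bond with at most $12\alpha$ edges.*

We combine it with the following case of the flow-augmentation theorem of Kim, Kratsch, Pilipczuk and Wahlström [10, Theorem 1.1].

**Flow augmentation.** *Given $H$, nodes $s,t$, and an integer $\ell$ at least their edge-connectivity, a randomized polynomial-time algorithm adds edges to $H$ and returns $\ell$ edge-disjoint $s$–$t$ paths in the resulting multigraph $H^+$. For each bond $\delta_H(X)$ of size $\ell$ separating $s$ from $t$, with probability $2^{-O(\ell\log\ell)}$ no added edge crosses $X$ and each path contains exactly one edge of $\delta_H(X)$.*

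*Proof of Theorem 2.1.* Guess $r$ and nodes $s\in X$, $t\in C-X$ uniformly at random. These guesses determine the scaling and $C$. Sample $H$, guess $\ell=|\delta_H(X)|\le12\alpha$, and apply flow augmentation. Suppose that all these steps succeed.

Since $\gamma(C)=0$, there is a $\Gamma$-valued flow $\sigma$ on $H^+$ with net outflow $\gamma(v)$ at each $v\in C$; construct it on a spanning tree. For every $Y\subseteq C$, the label $\gamma(Y)$ is the sum of $\sigma$ over the edges leaving $Y$.

Direct the paths from $s$ to $t$. For each $j$, guess the value $a_j$ of $\sigma$ on the arc where path $j$ leaves $X$. Call an arc of path $j$ *free* if its value is $a_j$. Consider the sets $Y\subseteq C$ such that

- $s\in Y$ and $t\notin Y$;
- for each free arc $(u,v)$, $v\in Y$ implies $u\in Y$;
- no other edge of $H^+$ crosses $Y$.

The set $X$ is one of them. Each of them is left exactly once by each path, along a free arc. Hence each has label $\sum_j a_j=r$.

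One minimum cut computation in $G$, with infinite-capacity arcs imposing these conditions, minimizes $d(Q')$ over the sets whose trace $Q'\cap C$ satisfies them. The minimizer has $d(Q')\le\kappa(X)<f(r)$. It is a minimum extension of its trace, so $\gamma(Q')=r$ by Lemma 2.1. Thus $Q'$ is violated.

A trial succeeds with probability at least $n^{-2}(\alpha|\Gamma|\log n)^{-O(\alpha)}$. Since $(\ln n)^a\le a^an$ for $a\ge1$, it suffices to run $(\alpha|\Gamma|)^{O(\alpha)}n^3$ trials, checking every output. □

## 3 Locating a cohesive set

Assume (2.2) throughout this section and the next. Given part of a cohesive set, we need to find more of it, although the connection may pass through many nonterminals. We do this with a flow that spreads as evenly as the capacities permit. The construction is in the spirit of Megiddo's lexicographically optimal flows [11].

**Lemma 3.1.** *For $\emptyset\ne Y\subsetneq C$, one can compute in polynomial time a flow $\varphi$ of value $\kappa(Y)$ from $\hat Y$ to $C-Y$, and levels $\tau:V\to[0,1]$, such that $\tau=1$ on $\hat Y$, $\tau=0$ on $C-Y$, and*
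$$\varphi(u,v)\le\tau(u)c_{uv},\quad\text{with equality if }\tau(u)>\tau(v).\tag{3.1}$$
*Here $\varphi(v,u)=-\varphi(u,v)$.*

*Proof.* We maintain a set $Z\supseteq\hat Y$ disjoint from $C-Y$. Levels are fixed on $Z$, and the flow is fixed on edges meeting $Z$. Every edge $uv$ with $u\in Z$, $v\notin Z$ carries $\tau(u)c_{uv}$ outwards. Initially $Z=\hat Y$, with zero flow inside it.

Let $\lambda$ be the least number for which the fixed values extend to a flow from $\hat Y$ to $C-Y$ with $|\varphi|\le\lambda c$ on the remaining edges. If $\lambda=0$, give all remaining nodes level $0$, extend the flow by zero, and stop.

Otherwise, the max-flow min-cut theorem provides a set $N$ of nonterminals outside $Z$ whose inflow from $Z$ equals $\lambda\,c(N,V-Z-N)>0$. The extension must send exactly $\lambda c_e$ along each edge $e$ from $N$ to $V-Z-N$. Fix its values on the edges meeting $N$, give $N$ level $\lambda$, and add $N$ to $Z$.

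The first $\lambda$ is at most $1$, since a maximum flow saturates $\delta(\hat Y)$. Later values do not increase, since the previous extension remains available. This proves (3.1).

There are at most $n$ rounds, each requiring a linear program and a minimum cut. After scaling the capacities to integers, each round multiplies the common denominator of the levels by a sum of capacities. Encoding lengths therefore stay polynomial. □

Let $\mu_Y(v)$ be the flow absorbed at $v\in C-Y$, divided by $\kappa(Y)$. By (3.1), $\mu_Y$ is a probability distribution.

**Lemma 3.2.** *Let $X$ be cohesive and meet both $Y$ and $C-Y$. If $\kappa(X)+\kappa(Y)\le M$, then $\mu_Y(X-Y)\ge(32M)^{-3}$.*

*Proof.* Put $B=X-Y$, and let $g$ be the flow absorbed by $B$. Let $R$ be a minimum extension of $X\cup Y$. By submodularity we may assume $R\supseteq\hat Y$. Also $d(R)\le M$. For $j\ge0$, define
$$U_j=\{v\in R:\tau(v)\ge2^{-j}\},\qquad W_j=R-U_j,$$
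$$a_j=c(U_j,W_j),\qquad \ell_j=c(U_{j+1}-U_j,V-R).$$
The traces of $U_j$ and $W_j$ on $C$ are $Y$ and $B$. Submodularity and cohesion give
$$2a_j\ge\kappa(Y)+\kappa(B)-\kappa(X\cup Y)\ge\kappa(X\cap Y)+\kappa(B)-\kappa(X)\ge1.$$

By (3.1), $W_j$ receives at least $2^{-j}a_j$ from $U_j$. It loses at most $\sum_{i\ge j}2^{-i}\ell_i$ to $V-R$. Its net inflow is $g$, so
$$\tfrac12\le a_j\le\psi_j:=2^jg+\sum_{i\ge j}2^{j-i}\ell_i.$$
Note that $\ell_j=\psi_j-\psi_{j+1}/2$ and $\psi_j\le2^jg+M$.

For $J\ge1$, the set $U_J-U_0$ contains no terminal. Removing it from $R$ cannot decrease the cut, and hence
$$\sum_{j<J}\ell_j\le c(U_J-U_0,\,U_0\cup W_J)\le a_0+a_J\le\psi_0+\psi_J.$$
Substituting for $\ell_j$ yields $\psi_1+\dots+\psi_{J-1}\le3\psi_J$. The partial sums $\psi_1+\dots+\psi_J$ therefore grow by a factor of at least $4/3$ at each step, and the last term is at least a quarter of the sum. Thus
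$$\psi_J\ge\tfrac18(4/3)^{J-1}.$$

Take the least $J$ with $(4/3)^{J-1}\ge16M$. Then $2^Jg\ge M\ge\kappa(Y)$. Since $2\le(4/3)^3$, we also have $2^J\le4(16M)^3\le(32M)^3$. □

## 4 Cohesive cuts as small bonds

This section proves Theorem 2.2. Fix $X$ as in that theorem, and call $X$ and $C-X$ the two *sides*. We order the terminals so that each side consists of few intervals. We then use a hierarchy of small cuts, together with Lemma 3.2, to link the intervals on each side.

We need tree cut sparsifiers in the following form, due to Räcke and Shah [17] and Räcke, Shah and Täubig [18].

**Tree cut sparsifiers.** *For a connected graph with integer capacities at most $W$, one can compute, in randomized time polynomial in $n$ and $W$ and with probability at least $1/2$, a laminar family $\mathcal R$ containing $V$ and all singletons, with the following properties. Its chains have at most $h$ members. For each $Q\subseteq V$, the colouring of the singletons by membership in $Q$ extends to a two-colouring of $\mathcal R$ in which the members coloured differently from their parents have total cut value at most $\rho\,d(Q)$. Here $h,\rho\le(\log nW)^{O(1)}$.*

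Apply this with capacity $\lfloor n^2c_{uv}\rfloor+1$ on every pair of nodes. After division by $n^2$, each cut value increases by between $0$ and $1$. Put $\beta=\lceil\rho(\alpha+1)\rceil$ and $m=h\beta$.

Let $\mathcal H$ consist of the singletons of $C$ and the nonempty traces $R\cap C$ with $R\in\mathcal R$ and $d(R)\le\beta$. This is a laminar family with root $C$. Call a member *light* if $\kappa\le\beta$. Every member other than a singleton is light.

**Lemma 4.1.** *One can mark at most $m$ members of $\mathcal H$, all light, so that each unmarked member lies within one side, and the unmarked children of any one member all lie within the same side.*

*Proof.* Take the colouring of $\mathcal R$ for $\hat X$. The sets coloured differently from their parents have total $d$-value at most $\beta$.

Represent each singleton of $\mathcal H$ by itself. Represent each other member $P$ by the smallest $R\in\mathcal R$ with $R\cap C=P$ and $d(R)\le\beta$. Give members the colours of their representatives. Call $P$ *exceptional* if its colour differs from that of its parent $P'$ in $\mathcal H$.

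For such a $P$, some $R\in\mathcal R$ differs in colour from its parent, contains the representative of $P$, and lies strictly inside that of $P'$. Since $d(R)\le\beta$, its trace belongs to $\mathcal H$. By the choice of representative, this trace is not $P'$, so it is $P$. Thus $1\le\kappa(P)\le d(R)$, and distinct exceptional members give distinct sets $R$.

There are therefore at most $\beta$ exceptional members, all light. Mark them and their ancestors. All terminals of an unmarked member have the colour of that member's parent. □

The marks depend on $X$ and are used only in the analysis.

For a linear order on $C$, let $\mathrm{ch}(Y)$ count the consecutive pairs separated by $Y$. The *runs* of $Y$ are the maximal intervals contained in it. The next lemma uses tree packing as in Karger's minimum cut algorithm [9].

**Lemma 4.2.** *In polynomial time one can sample an order on $C$ such that $\mathbb E\,\mathrm{ch}(Y)\le4\kappa(Y)$ for every $Y\subseteq C$.*

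*Proof.* By (2.2), $c$ is feasible for the undirected cut relaxation of the Steiner tree problem on $C$. Goemans and Williamson [5] give a polynomial-time $2$-approximation relative to that relaxation. By the theorem of Carr and Vempala [1], one can therefore compute a convex combination of Steiner trees dominated by $2c$.

Sample a tree $T$ from it, and list the terminals in depth-first order. The traversal uses each edge twice, so $\mathrm{ch}(Y)\le2|T\cap\delta(\hat Y)|$. □

By Markov's inequality, with probability at least $1/3$,
$$\mathrm{ch}(X)\le12\alpha,\qquad \mathrm{ch}(P)\le12m\beta\quad\text{for all marked }P.\tag{4.1}$$
For the second condition, apply it to the sum over the marked members. We condition on (4.1), and put
$$k=12\alpha+1,\qquad m_1=m(12m\beta+k+4),\qquad M=\beta(m_1+1)+\alpha,$$
$$p=k(32M)^3,\qquad K=m(m_1+2m+2)p^2.$$
All these numbers are $(\alpha\log n)^{O(1)}$, and each side has at most $k$ runs.

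For $\emptyset\ne Y\subsetneq C$, let $\Pi(Y)\subseteq C-Y$ consist of the terminals at which the cumulative mass of $\mu_Y$ first reaches $1/p,2/p,\dots,1$. This set has at most $p$ elements and meets every interval of mass at least $1/p$. Lemma 3.2 now gives the following.

**(P)** *If a side $X'$ meets both $Y$ and $C-Y$, and $\kappa(Y)\le M-\alpha$, then $\Pi(Y)$ meets $X'$.*

Call the elements of $\Pi(C-P)\subseteq P$ the *portals* of a member $P\ne C$. If $P$ meets a side without containing it, then $P$ has a portal on that side. This follows from (P), or is immediate when $P$ is a singleton.

Call an interval *short for $P$* if it meets at most $m$ children of $P$, all of them light.

**Algorithm.** Perform Steps 1–3 independently for every nonsingleton $P\in\mathcal H$, and then perform Step 4.

*Step 1.* Let $S_P$ consist of the children met by short intervals that contain $s$, $t$, or a terminal outside $P$.

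*Step 2.* Repeat the following $k$ times. Put $Y=(C-P)\cup\bigcup S_P$, and do nothing if $Y$ is $\emptyset$ or $C$. Otherwise choose $x\in\Pi(Y)$ uniformly. Among the distinct sets of children met by a short interval through $x$, choose one uniformly, if any exists, and add its members to $S_P$.

*Step 3.* Number the children of $P$ consecutively in any order. Call two children *neighbours* if their numbers differ by at most $m+1$, or if both belong to $S_P$. For each pair of neighbours, create a *link* from every portal of one to every portal of the other.

*Step 4.* Let $H$ contain the path through $C$ given by the order. Add each link independently with probability $1/(K+1)$.

Step 2 chooses among at most $m^2$ sets. Indeed, extending an interval from $x$ in either direction produces a chain of at most $m$ admissible sets of children.

**Lemma 4.3.** *If $P$ is marked, then $|S_P|\le m_1$ throughout. At most $K$ links cross $X$.*

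*Proof.* Each child selected in Step 1 is met by a short interval that starts at $s$ or $t$, or that enters $P$ at one of its $\mathrm{ch}(P)$ boundaries. Each starting point and direction accounts for at most $m$ children. Step 2 adds at most $km$ more. This proves the first statement.

If a link created at $P$ crosses $X$, Lemma 4.1 shows that $P$ and one of the two children are marked. There are at most $m$ marked children overall. Each has at most $m_1+2m+2$ neighbours, and each pair of neighbours produces at most $p^2$ links. □

**Lemma 4.4.** *With probability at least $(pm^2)^{-6k}$, the links within each side connect all runs of that side.*

*Proof.* Fix a side $X'$. For the analysis, start with each of its runs in a separate class. Process $\mathcal H$ from the leaves upwards, merging at $P$ all classes that meet $P$. Call $P$ *critical* if at least two classes are merged there. There are fewer than $k$ critical members, and one class remains at the end.

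When a critical $P$ is processed, each child meets at most one class. No child therefore contains $X'$, so every child meeting $X'$ has a portal in $X'$. If these children are connected under the neighbour relation, the links within $X'$ realize the merger at $P$. It suffices to obtain this connectivity at every critical member.

*Case a): at most $m$ children miss $X'$.* Successive children meeting $X'$ have numbers differing by at most $m+1$, so they are connected.

*Case b): more than $m$ children miss $X'$.* Some unmarked child misses $X'$, and hence all unmarked children do. It follows that $P$ is marked, that every child meeting $X'$ is marked, and that every run of $X'$ is short for $P$.

After Step 1, the set $Y$ contains the run of $X'$ through $s$ or $t$, as well as every run not contained in $P$. By Lemma 4.3 and subadditivity, $\kappa(Y)\le M-\alpha$ throughout Step 2.

While $X'\not\subseteq Y$, property (P) supplies a point $x\in\Pi(Y)\cap X'$. With probability at least $1/(pm^2)$, an iteration chooses such a point and exactly the children met by its run. That run is then contained in $Y$.

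Let $j_P$ be the sum of two numbers:

- the number of runs of $X'$ whose smallest containing member is $P$;
- the number of children of $P$ that contain a run of $X'$.

Each successful iteration absorbs a new run of the first kind or a new child of the second kind. Since $j_P\le k$, with probability at least $(pm^2)^{-j_P}$ we finish with $X'\subseteq Y$. All children meeting $X'$ are then neighbours.

The first terms of $j_P$, summed over the critical members, total at most $k$. The members containing a run form a rooted tree with at most $k$ leaves. In this tree, any $i$ nodes have at most $i+k-1$ children altogether. The second terms therefore total at most $2k$, and $\sum j_P\le3k$.

By Lemma 4.1, a member cannot fall under Case b) for both sides. The required events thus concern distinct members and are independent. Multiplying their probabilities proves the lemma. □

*Proof of Theorem 2.2.* Suppose that the event of Lemma 4.4 occurs. Choose at most $k$ links that connect the runs within each side. Step 4 keeps all of them, and rejects every crossing link, with probability at least
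$$(K+1)^{-k}\Bigl(1-\frac1{K+1}\Bigr)^K\ge e^{-1}(K+1)^{-k}.$$
Both sides are then connected in $H$. Only path edges cross $X$, and there are at most $12\alpha$ of these. The overall success probability is $(\alpha\log n)^{-O(\alpha)}$. □

## 5 Hardness of separation

We return to the $k$-way equi-partition polytope. Besides (1.1), we consider the general clique inequalities of Chopra and Rao [2], called *lower* in [15]. These require $w(E(Q))$ to be at least the number of pairs sharing a cluster when $Q$ is spread evenly over $k$ clusters.

Eisenblätter [3] proves that separating the lower inequalities is NP-hard in the setting without size constraints. Here the point must also satisfy the degree equations. Both of our reductions produce points of the basic relaxation.

We start from Max-Cut: does a graph $G_0$ with $\nu$ nodes and $e_0$ edges have a cut with more than $\theta_0$ edges, where $0\le\theta_0\le e_0$? This problem is NP-complete. By the standard linear reductions and the sparsification lemma [7], it has no $2^{o(\nu)}$ algorithm under the Exponential Time Hypothesis (ETH). We may assume that $\nu$ is large and divisible by $3$.

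Take two copies of $G_0$, on a set $U$ of $N=2\nu$ nodes. Give their edges weight $N^{-2}$, and join each node $u$ to its twin with weight $1-\deg(u)/N^2$. The resulting weights $A$ have degree $1$ at every node.

Taking opposite maximum cuts in the two copies shows that the maximum cut value $\mathrm{mc}(A)$ is attained by a bisection. The Max-Cut instance is positive exactly when
$$\mathrm{mc}(A)>\theta:=N/2-2(e_0-\theta_0)/N^2.$$
Note that $N/2-1\le\theta\le N/2$.

**Theorem 5.1.** *Deciding whether a point of the basic relaxation of $\mathcal P^{k\text{-way}}(n,3)$ violates an upper general clique inequality is NP-complete. Under ETH, this cannot be decided in time $2^{o(F)}\,\mathrm{poly}$, where $F=n/3$. The same bound holds for randomized algorithms under randomized ETH.*

*Proof.* Add sets $U^+$ and $U^-$ of $4N$ nodes each, so that $n=9N$ and $F=3N$. Let $z$ equal $1$ on $U^+$, $-1$ on $U^-$, and $0$ on $U$. Extend $A$ by zero, and put
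$$w_{uv}=a+b(z_uz_v-A_{uv}),$$
where $a,b$ solve
$$a(n-1)-b=F-1,\qquad b(16N^2+\theta)=(9a-1)F^2/4.$$
The first equation gives the degree equations. As $N\to\infty$, we have $a\to1/3$ and $b\to9/32$, uniformly in $\theta$. For large $N$, therefore, $0<b<a$ and $a+2b<1$.

This gives $0\le w\le1$. Since $z_uz_v+z_vz_x-z_uz_x\le1$, the left-hand side of each triangle inequality is at most $a+2b$. Hence $w$ lies in the basic relaxation.

The inequalities to be tested are $w(\delta(Q))\ge f_F(|Q|)$. For $|Q|\le F$ they follow from $w\le1$ and the degree equations. For $|Q|\ge2F$ they follow by complementation. For $|Q|=3F/2+x$ with $|x|<F/2$, we have
$$w(\delta(Q))-f_F(|Q|)=\frac{(9a-1)F^2}{4}+(1-a)x^2-b\bigl(z(Q)^2+A(\delta(Q))\bigr).$$
As $|z(Q)|\le4N$, this is at least $b(\theta-\mathrm{mc}(A))$. Equality holds when $Q$ consists of $U^+$ and one side of a maximum bisection of $U$.

Thus a violated inequality exists exactly when $\mathrm{mc}(A)>\theta$. Membership in NP is clear, and the ETH bounds follow from $F=6\nu$. □

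**Theorem 5.2.** *For clusters of size $F=3$, deciding whether a point of the basic relaxation violates a lower general clique inequality is NP-complete.*

*Proof.* Take $V=U$ and $k=N/3$. Put $w_{uv}=a+bA_{uv}$, where
$$a(N-1)+b=2,\qquad aN^2/4+b\theta=2N/3.$$
As $N\to\infty$, we have $aN\to4/3$ and $b\to2/3$. For large $N$, the weights are positive and any two weights at a node sum to at most $2a+b<1$. Hence $w$ lies in the basic relaxation.

For $F=3$, the lower inequalities read
$$w(E(Q))\ge\max\{0,\ |Q|-k,\ 2|Q|-3k\}.$$
The degree equations give $w(E(Q))=|Q|-w(\delta(Q))/2$. The first and third bounds always hold, and the second fails exactly when $w(\delta(Q))>2N/3$.

The maximum cut value of $w$ is $aN^2/4+b\,\mathrm{mc}(A)$. It exceeds $2N/3$ exactly when $\mathrm{mc}(A)>\theta$. □

**Remark.** In positive instances, the violated inequalities exhibited above have $|Q|=3F/2$ in Theorem 5.1 and $k<|Q|<2k$ in Theorem 5.2. They define facets by [15, Corollaries 9.1 and 8.1]. Under randomized ETH, Theorems 1.1 and 5.1 determine the dependence on the cluster size up to the factor $\log F$ in the exponent. We do not know whether that factor can be removed.
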